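\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}

\title{On the Optimal Stalk Width for Higher-Order Sheaf Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hume and Li\`o assert that diffusion with a suitable sheaf can solve any classification task on the $k$-cells of a complex. Their argument does not control the size of the sheaf. We determine the least stalk dimension that suffices, on every finite simplicial complex and in every rank $k\ge1$, up to a factor depending only on $k$. On a regular cell complex the factor depends only on the largest number of facets of a cell. The optimal width is governed by two combinatorial invariants: a \emph{congestion}, which measures the cost of linking the $k$-cells through their faces, and a \emph{density} of the maximal $k$-cells. The upper bound holds for any number of classes, and the lower bound already holds for two. We also repair the earlier argument, whose key lemma is false as stated.
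\end{abstract}

\tableofcontents

\section{Introduction}

Sheaves let one choose what a diffusion process remembers. Heat flow with a sheaf Laplacian projects its input onto a harmonic space~\cite{HG}, and the restriction maps decide what that space is. This freedom is paid for in \emph{stalk width}: a network with stalks $\R^d$ stores a $d\times d$ matrix at every incidence. How large must $d$ be?

For the nodes of a connected graph, Bodnar et al.~\cite{Bodnar} showed that width $\ell$ separates $\ell$ classes in the diffusion limit. They also showed that orthogonal sheaves of width $d\in\{2,4\}$ separate $2d$ classes. Neither bound depends on the graph. Hume and Li\`o~\cite{HL} took up the question in higher ranks. They showed that discrete vector bundles no longer suffice, and their main theorem~\cite[Theorem 6.7]{HL} states that general sheaves solve every rank-$k$ task. Their construction has $\ell$-dimensional stalks in rank $k$ and uncontrolled stalks in rank $k-1$. Later work studies harmonic spaces on graphs through quiver representations~\cite{Donmez} and index theory~\cite{Dong}, and bounds first sheaf cohomology under curvature hypotheses~\cite{GBTL}. We know of no earlier estimate of the optimal width in positive rank.

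In positive rank, the optimal width turns out to depend heavily on the complex and hardly at all on the number of classes. Our results are these.
\begin{itemize}
\item Let $w_k(X)$ be the least width that suffices for every task on the $k$-cells of $X$, and let $w_k^{(2)}(X)$ be the least width that suffices for two-class tasks. We define combinatorial invariants $\kappa$ and $\alpha$ of $(X,k)$ and prove (Theorem~\ref{thm:main}) that
\[
\tfrac1{140}(\kappa+\alpha)\le w_k^{(2)}(X)\le w_k(X)\le 3q(\kappa+\alpha+q).
\]
Here $q$ is the largest number of facets of a cell of dimension $k$ or $k+1$, so $q\le k+2$ on a simplicial complex. No connectivity is assumed, and the lower bound allows arbitrary restriction maps.
\item We evaluate these bounds on several families (Table~\ref{tab}). Width $O(k^2)$ suffices on every connected triangulated manifold. For the edges of $K_n$, the optimal width can have order $n$, $\sqrt n$ or $1$, according to which triangles are filled in.
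\item We show that, on a connected complex, one sheaf of nearly optimal width can solve prescribed tasks in all ranks at once (Corollary~\ref{cor:all}).
\item We correct the main theorem of~\cite{HL}. It fails on general posets, and its proof for simplicial complexes uses a false lemma. Our upper bound proves it for regular cell complexes.
\end{itemize}

Section~\ref{sec:mot} poses the problem and gives the counterexamples. Section~\ref{sec:wir} defines $\kappa$ and $\alpha$, and Section~\ref{sec:dict} translates sheaves into linear algebra. Section~\ref{sec:main} proves the main theorem and draws its consequences.

\paragraph{Notation and Convention.}
Throughout, $X$ is a finite regular cell complex, $X^j$ is its set of $j$-cells, $k\ge1$, and $X^k\ne\emptyset$. The letters $\sigma,\tau,\rho$ denote cells of dimensions $k-1,k,k+1$. \emph{Facets} and \emph{cofaces} have codimension one, and a cell with no coface is \emph{maximal}. We write $\st\sigma$ for the set of cofaces of $\sigma$, $\partial\rho$ for the set of facets of $\rho$, and $\partial A$ for the set of facets of members of $A\subset X^k$. The orthogonal projection onto a subspace $L$ is $P_L$. As in~\cite[Theorem 6.7]{HL}, Laplacians are unnormalized and there is one feature channel.

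\section{Motivation: The Cost of Higher-Order Expressivity}\label{sec:mot}

\subsection{Separation Power and Width}

A \textbf{sheaf} $F$ on $X$ is a functor from the face poset to real vector spaces. It has \textbf{width} $d\ge1$ if every stalk is $\R^d$, with the standard inner product. Its cochain spaces are the orthogonal sums of the stalks of each rank. Its coboundary is
\[
(\delta x)_\tau=\sum_{\sigma<\tau}[\sigma:\tau]\,F(\sigma\le\tau)\,x_\sigma ,
\]
where $[\sigma:\tau]=\pm1$ are the incidence numbers, and similarly in other ranks. The $k$th Laplacian is $\Delta_F^k=\delta\delta^*+\delta^*\delta$. Solutions of $\dot x=-\Delta^k_Fx$ converge to the orthogonal projection $x(\infty)$ of $x(0)$ onto $\ker\Delta_F^k=\ker\delta\cap\ker\delta^*$.

\begin{definition}[following \cite{Bodnar,HL}]
A \textbf{rank-$k$ task} is a labelling $y:X^k\to\{1,\dots,\ell\}$. A sheaf of width $d$ \textbf{solves} it if, for almost every $x(0)$, each class of the points $x_\tau(\infty)\in\R^d$ is strictly separated from the remaining points by an affine hyperplane. The hyperplanes may depend on $x(0)$.

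We write $w_k(X)$ for the least $d$ such that every rank-$k$ task is solved by some sheaf of width $d$. Restricting to $\ell=2$ defines $w_k^{(2)}(X)$.
\end{definition}

It is the width that gives this question content. With $d=|X^k|$ and zero restriction maps, almost all features are linearly independent, so every task is solved without any diffusion.

\subsection{Two Obstructions}

\begin{example}[Gradient spaces are local]
Lemma 6.1 of~\cite{HL} claims that every subspace of a prescribed space of $k$-cochains is $\im\delta$ for some sheaf. Its proof assumes that the subspace is a direct sum of subspaces of the stalks. Take several triangles that meet only at one common vertex, with $k=2$ and stalks $\R$ on the triangles. Each edge has one coface, so $\im\delta$ is always a coordinate subspace. In particular, it cannot be the orthogonal complement of a $\pm1$ label vector, as the proof of~\cite[Theorem 6.8]{HL} requires.
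\end{example}

\begin{example}[General posets]
On posets that are not cell posets,~\cite{HL} uses the Roos complex (see also~\cite{Ayz}). Consider the poset with three elements and relations $v<e$, $v<e'$. Its Roos coboundary
\[
(x_v,x_e,x_{e'})\longmapsto\big(x_e-F(v\le e)x_v,\ x_{e'}-F(v\le e')x_v\big)
\]
is onto for every sheaf $F$. Every $1$-cochain therefore diffuses to zero, and $e$ cannot be told apart from $e'$. This is why we work with cell complexes.
\end{example}

\section{Wirings: Definitions and Examples}\label{sec:wir}

Let $\Gamma$ be the bipartite incidence graph on $X^{k-1}\sqcup X^k$. Its connected components partition $X^k$ into \textbf{lower components}. Two $k$-cells are \textbf{upper adjacent} if they share a coface, and the connected components of this relation are the \textbf{upper components}. The boundary of a $(k+1)$-cell is a $k$-sphere, which stays connected when its $(k-2)$-skeleton is deleted. Hence each upper component lies in one lower component.

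\begin{definition}
A \textbf{fan at $\sigma$} is a connected component of the upper adjacency graph induced on $\st\sigma$. Fans at different cells count as different. A set $\Pi$ of fans \textbf{joins} $\tau_0$ to $\tau_n$ if there is a chain $\tau_0,p_1,\tau_1,\dots,p_n,\tau_n$ with $p_j\in\Pi$ and $\tau_{j-1},\tau_j\in p_j$. We allow $n=0$.
\end{definition}

In a simplicial complex, the fans at $\sigma$ correspond to the components of its link. Every fan lies in one upper component.

\begin{definition}
A \textbf{wiring} of $X^k$ consists of
\begin{enumerate}
\item a set $\mathcal E$ of upper components, called \textbf{detached}, containing no maximal cell;
\item a forest $B\subset\Gamma$, the \textbf{trunk}, consisting of one tree for each lower component, that tree containing a $k$-cell of the component;
\item a set $\Pi$ of fans that joins every $k$-cell outside the detached components to a $k$-cell of $B$.
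\end{enumerate}
The \textbf{load} at $\sigma$ is $\deg_B\sigma$ plus the number of fans of $\Pi$ at $\sigma$. The \textbf{cost} of the wiring is the maximum of $|\mathcal E|$ and all the loads. The \textbf{congestion} $\kappa=\kappa_k(X)$ is the least cost of a wiring.
\end{definition}

Wirings exist, since the trunk may contain every $k$-cell. They describe three ways of supplying a signal to a cell. It can be relayed along the trunk, at unit cost per incidence. It can be broadcast from the trunk, at unit cost per fan, however large the fan is. Or a whole upper component can carry a signal of its own.

\begin{definition}
For a lower component $C$, let $a(C)$ be the least positive integer $a$ such that $|A|\le a|\partial A|$ for every set $A\subset C$ of maximal cells. List the lower components as $C_1,\dots,C_m$ so that $a_i=a(C_i)$ is nonincreasing. The \textbf{density} is
\[
\alpha=\alpha_k(X)=\max_{1\le i\le m} i\,a_i .
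\]
\end{definition}

Note that $\alpha\ge m$. By Hall's marriage theorem, the maximal cells of $C_i$ can each be assigned to one of their facets so that no facet receives more than $a_i$ of them. We fix such a \textbf{Hall assignment}.

\begin{example}[Manifolds]\label{ex:man}
Let $X$ be a connected triangulated $n$-manifold. If $k<n$, there is one upper component and no maximal $k$-cell. Detaching that component gives $\kappa\le1$, and $\alpha=1$. If $k=n$, there is one lower component and each $\sigma$ has at most two cofaces. Hence $\kappa\le2$ and $\alpha=1$.
\end{example}

\begin{example}[Graphs]\label{ex:graph}
Let $G$ be a connected graph with at least two edges, and let $k=1$. Then $\alpha$ is the pseudoarboricity $a(G)$. If $t(G)$ is the least maximum degree of a spanning tree, then
\[
t(G)\le\kappa\le t(G)+a(G).
\]
For the upper bound, subdivide a spanning tree and attach each remaining edge at its assigned endpoint. For the lower bound, note that a trunk contains every edge of $G$. The edges of trunk degree two form a tree in $G$. Each vertex missing from this tree can be attached by an edge that is a leaf of the trunk. The resulting spanning tree has degrees at most $\kappa$.

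For $m$ disjoint copies of $K_n$ with $n\ge3$, we have $\alpha=m\lceil (n-1)/2\rceil$ and $\kappa\le n-1$.
\end{example}

\begin{example}[Affine planes]\label{ex:plane}
Let $r$ be an odd prime and $k=1$. Take the complete graph on $\mathbb F_r^2$ and fill in the collinear triangles. Then $\alpha=1$, the upper components correspond to the $r^2+r$ lines, and there are $r+1$ fans at each vertex. We claim that
\[
r-1\le\kappa\le2r+4 .
\]
For the upper bound, use all fans. Let the trunk be a subdivided Hamiltonian path, with one edge attached from each line that it misses.

For the lower bound, take an optimal wiring. If its trunk is a single point, then all lines but one are detached and we are done. Otherwise every edge of an undetached line adds to the load at one of its endpoints, through a fan or through the trunk. These endpoints form a vertex cover of $K_r$, so the line adds at least $r-1$ to the total load. Thus $(r^2+r-\kappa)(r-1)\le r^2\kappa$, which gives $\kappa\ge r-1$.
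\end{example}

\section{Harmonic Spaces and Local Constraints}\label{sec:dict}

We now give the replacement for~\cite[Lemma 6.1]{HL}.

\begin{definition}
A \textbf{constraint system} consists of an orthogonal sum $V=\bigoplus_{\tau}V_\tau$ of Euclidean spaces, subspaces $U_\sigma\subset V$ supported on $\st\sigma$, and subspaces $W_\rho\subset V$ supported on $\partial\rho$, such that $U_\sigma\perp W_\rho$ for all $\sigma,\rho$. We put
\[
U=\sum_\sigma U_\sigma,\qquad Z=\Big(\sum_\rho W_\rho\Big)^{\perp},\qquad H=Z\cap U^\perp .
\]
Thus $Z=U\oplus H$. We call $H$ the \textbf{harmonic space}.
\end{definition}

\begin{lemma}\label{lem:dict}
The spaces $\ker\Delta_F^k$, for $F$ of width $d$, are exactly the harmonic spaces of the constraint systems with $V_\tau=\R^d$ and $\dim U_\sigma,\dim W_\rho\le d$.
\end{lemma}

\begin{proof}
Given $F$, put $U_\sigma=\delta F(\sigma)$ and $W_\rho=\delta^*F(\rho)$. These are orthogonal because $\delta^2=0$.

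Conversely, choose surjections $M_\sigma:\R^d\to U_\sigma$ and $M_\rho:\R^d\to W_\rho$. Let $\pi_\tau:V\to V_\tau$ be the projection, and set
\[
F(\sigma\le\tau)=[\sigma:\tau]\,\pi_\tau M_\sigma,\qquad F(\tau\le\rho)=[\tau:\rho]\,(\pi_\tau M_\rho)^* .
\]
If $\sigma<\rho$, exactly two cells $\tau$ lie between them, and the two signs $[\sigma:\tau][\tau:\rho]$ are opposite. So $M_\rho^*M_\sigma=0$ says that the two composites $F(\tau\le\rho)F(\sigma\le\tau)$ agree. Let $F(\sigma\le\rho)$ be their common value, and let all other maps between distinct cells be zero. This is a sheaf with $\delta F(\sigma)=U_\sigma$ and $\delta^*F(\rho)=W_\rho$.
\end{proof}

We may take orthogonal direct sums of constraint systems, and we may apply an isometry to each $V_\tau$. We may also \emph{pad} each $V_\tau$ with unconstrained coordinates. This adds a direct summand to $H$, which a classifier can ignore.

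For $A\subset X^k$, let $x|_A$ be the cochain equal to $x$ on $A$ and zero elsewhere, and put $L|_A=\{x|_A:x\in L\}$. A subspace $L$ \textbf{splits} along a partition of $X^k$ if it is the sum of its restrictions to the parts. In that case $L^\perp$ also splits, and $P_L$ commutes with these restrictions. In particular, $Z$ splits along upper components and $H$ splits along lower components.

\section{How Wide Must a Sheaf Be?}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $X$ be a finite regular cell complex and $1\le k\le\dim X$. Let $q$ be the largest number of facets of a cell of dimension $k$ or $k+1$. Then
\[
\tfrac1{140}(\kappa+\alpha)\ \le\ w_k^{(2)}(X)\ \le\ w_k(X)\ \le\ 3q(\kappa+\alpha+q).
\]
In particular, on simplicial complexes both widths equal $\kappa+\alpha$ up to a factor depending only on $k$.
\end{theorem}

Table~\ref{tab} combines the theorem with Examples~\ref{ex:man}--\ref{ex:plane}. Its last row follows by detaching the only upper component.

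\begin{table}[ht]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
Complex & Rank & Optimal width\\
\midrule
Connected triangulated manifold & $k$ & at most $3(k+2)(k+5)$\\
Connected graph $G$ & $1$ & $\Theta(a(G)+t(G))$\\
$m$ disjoint copies of $K_n$ & $1$ & $\Theta(mn)$\\
$K_n$ with no triangles & $1$ & $\Theta(n)$\\
$K_n$ with the collinear triangles of $\mathbb F_r^2$, $n=r^2$ & $1$ & $\Theta(\sqrt n)$\\
$K_n$ with all triangles & $1$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\caption{Optimal widths. Each entry holds both for two classes and for arbitrarily many.}
\label{tab}
\end{table}

The middle inequality of Theorem~\ref{thm:main} is immediate. Section~\ref{sec:upper} proves the upper bound. Sections~\ref{sec:kappa} and~\ref{sec:alpha} bound $\kappa$ and $\alpha$ in terms of $w_k^{(2)}(X)$.

\subsection{Cheap Wirings Yield Narrow Sheaves}\label{sec:upper}

We first build a constraint system that does not depend on the labels. Each cell will see one reliable coordinate, with zeros before it and possibly noise after it.

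\begin{lemma}\label{lem:consensus}
There is a constraint system with $V_\tau=\R^N\oplus\R^q$, where $N\le\kappa+\alpha$ and $\dim U_\sigma\le\kappa+\alpha$, with the following property. There are indices $i(\tau)\in\{1,\dots,N\}$ and nonzero linear functionals $c_1,\dots,c_N$ on $H$ such that, for all $x\in H$ and all $\tau$,
\begin{equation}\label{eq:tri}
\langle x_\tau,e_j\rangle=0\quad\text{for } j<i(\tau),\qquad\quad \langle x_\tau,e_{i(\tau)}\rangle=c_{i(\tau)}(x).
\end{equation}
Here $e_1,\dots,e_N$ is the standard basis of $\R^N$.
\end{lemma}

\begin{proof}
Take a wiring of cost $\kappa$, and discard from $\Pi$ the fans inside detached components. Put $N=m+|\mathcal E|$. For $i\le m$, let $T_i$ consist of the cells of $C_i$ that are undetached or lie on $B$. Let $T_{m+1},\dots,T_N$ be the detached components. These sets cover $X^k$. Put $i(\tau)=\min\{i:\tau\in T_i\}$, and let $s_i$ be the cochain equal to $e_i$ on $T_i$ and zero elsewhere.

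We impose constraints separately inside mutually orthogonal subspaces of $V$. The spaces $U_\sigma$ and $W_\rho$ are the spans of the vectors assigned to them below.

\emph{Step 1. (A flow toward the trunk)} Fix $i\le m$. For $\tau\in T_i$, let $\Lambda_\tau$ consist of the fans of $\Pi$ containing $\tau$, together with a symbol $*$ if $\tau\in B$. Then $1\le|\Lambda_\tau|\le q+1$.

From each $\tau\in T_i$, send one unit of mass along a chain of $\Pi$ to a cell of $B$, using the trivial chain if $\tau\in B$. Let $\mu_\tau(p)$ be the total net mass passing from $\tau$ into the fan $p$, and let $\mu_\tau(*)$ be the mass that ends at $\tau\in B$. Then
\begin{equation}\label{eq:flow}
\sum_{\nu\in\Lambda_\tau}\mu_\tau(\nu)=1,\qquad \sum_{\tau\in p}\mu_\tau(p)=0,\qquad \mu_\tau(*)\ge1 .
\end{equation}

\emph{Step 2. (From the flow to constraints)} Choose affinely independent vectors $v_{\tau,\nu}\in\R^q$, $\nu\in\Lambda_\tau$, with sum zero, and put
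\[
b_{\tau,\nu}=\mu_\tau(\nu)e_i+v_{\tau,\nu}\in V_\tau .
\]
For fixed $\tau$ these vectors sum to $e_i$. Any linear relation among them has equal coefficients, so they are independent. Let $V^i\subset V$ be the span of all $b_{\tau,\nu}$ with $\tau\in T_i$. Let $b^\vee_{\tau,\nu}\in V_\tau\cap V^i$ be the dual basis.

Whenever $\tau,\tau'$ lie in a fan $p\in\Pi$ inside $T_i$ and share a coface $\rho$, assign $b^\vee_{\tau,p}-b^\vee_{\tau',p}$ to $W_\rho$. Since fans are connected, the orthogonal complement $Z^i$ of these vectors in $V^i$ has the basis
\[
z_p=\sum_{\tau\in p}b_{\tau,p}\quad(p\in\Pi,\ p\subset T_i),\qquad z_\tau=\frac{b_{\tau,*}}{\mu_\tau(*)}\quad(\tau\in B\cap T_i).
\]
The cochain $s_i$ is the sum of all the $b_{\tau,\nu}$, so it lies in $Z^i$. By~\eqref{eq:flow}, $\langle z_p,s_i\rangle=0$. Also $\langle z_\tau,s_i\rangle=1$.

Assign to $U_\sigma$ the vectors $z_p$ for the fans $p\in\Pi$ at $\sigma$, and the differences $z_\tau-z_{\tau'}$ for neighbors $\tau,\tau'$ of $\sigma$ in $B$. This contributes at most $\kappa$ dimensions. The trunk is connected in $C_i$, so these vectors together span a hyperplane of $Z^i$. They are orthogonal to $s_i$. Hence the harmonic part of $V^i$ is $\R s_i$.

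\emph{Step 3. (Detached components)} For $i>m$, let $V^i$ be spanned by the copies of $e_i$ at the cells of $T_i$. For cells of $T_i$ with a common coface $\rho$, assign the difference of their copies to $W_\rho$. The harmonic part of $V^i$ is again $\R s_i$.

\emph{Step 4. (Clearing earlier coordinates)} For each $\tau$ and each $j<i(\tau)$, consider the copy of $e_j$ at $\tau$. If $\tau$ has a coface, assign this vector to $W_\rho$ for one coface $\rho$. If $\tau$ is maximal, assign it to $U_\sigma$ for the facet $\sigma$ given by the Hall assignment. A maximal cell of $C_i$ has $i(\tau)=i$, so this adds at most $(i-1)a_i\le\alpha$ dimensions to $U_\sigma$.

The spaces $V^i$ and the lines of Step 4 are mutually orthogonal, so we have defined a constraint system. Let $c_i(x)s_i$ be the $V^i$-component of $x\in H$. For $\tau\in T_i$, the copy of $e_i$ at $\tau$ lies in $V^i$. This gives~\eqref{eq:tri}.
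\end{proof}

The labels now enter through rotations of the stalks, an idea adapted from~\cite[Proposition 13]{Bodnar}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Take three orthogonal copies of the system of Lemma~\ref{lem:consensus}, so that each coordinate $x_\tau^j$ becomes a vector in $\R^3$. Let $O$ be the rotation of $\R^3$ by $2\pi/\ell$ about the third axis. Apply $O^{y(\tau)}$ to every coordinate at $\tau$. Harmonic cochains of the new system satisfy
\[
x_\tau^j=0\quad(j<i(\tau)),\qquad x_\tau^{i(\tau)}=O^{y(\tau)}\mathbf c_{i(\tau)}(x),
\]
where each $\mathbf c_i$ is a linear surjection onto $\R^3$.

For almost every harmonic $x$ and every $i$, the points $O^a\mathbf c_i(x)$, $1\le a\le\ell$, are distinct and lie on a circle in a plane that misses the origin. So for each class $a$ there is a linear functional $\lambda_{i,a}$ that is positive at the $a$th point and negative at the others. Consider
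\[
x_\tau\longmapsto\sum_{i=1}^N\varepsilon^i\lambda_{i,a}(x_\tau^i).
\]
Its first nonzero term has $i=i(\tau)$. For small $\varepsilon>0$, it is therefore positive on class $a$ and negative on all other classes.

Finally, $\dim V_\tau=3(N+q)$, $\dim U_\sigma\le3(\kappa+\alpha)$, and $\dim W_\rho\le3q(N+q)$, the last because $W_\rho$ is supported on at most $q$ cells. Pad to dimension $3q(\kappa+\alpha+q)$ and apply Lemma~\ref{lem:dict}.
\end{proof}

\subsection{Narrow Sheaves Yield Cheap Wirings}\label{sec:kappa}

\begin{theorem}\label{thm:kappa}
If $d=w_k^{(2)}(X)$, then $m\le4d+3$ and $\kappa\le10d+4$.
\end{theorem}

A successful sheaf may have a very large harmonic space, most of which the classifier ignores. So we cannot argue by bounding $\dim H$. We use the following notion instead.

\begin{definition}
For $I\subset X^k$, put $H_I=\{x\in H:x|_I=0\}$. We say that $I$ \textbf{pins} $A\subset X^k$ if $H_I|_\tau\ne H|_\tau$ for every $\tau\in A\setminus I$.
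\end{definition}

\begin{lemma}\label{lem:pin}
Let $d=w_k^{(2)}(X)$. There is a constraint system with $\dim U_\sigma\le2d$ in which a set of at most $4d+3$ cells pins $X^k$.
\end{lemma}

\begin{proof}
Call $A$ \emph{cheap} if at most $2d+1$ cells pin it in some system with $\dim U_\sigma\le d$. The empty set is cheap. We claim that, for every $A\subset X^k$, either $A$ or its complement $A^c$ is cheap.

Take the system of a width-$d$ sheaf solving the task $(A,A^c)$. Starting from $I=\emptyset$, repeatedly add to $I$ a new cell $\tau$ with $H_I|_\tau=H|_\tau$, alternately from $A$ and from $A^c$. Each addition preserves the identity
\[
H|_I=\bigoplus_{\tau\in I}H|_\tau .
\]
If the process gets stuck with $|I|\le2d+1$, then $I$ pins one of the classes, as claimed.

Otherwise we reach a set $I$ with $d+1$ cells from each class. The configurations in $H|_I$ for which the convex hulls of the two classes meet form a null set. Changing signs cell by cell preserves $H|_I$ and its Lebesgue measure. Any $d+1$ vectors of $\R^d$ are dependent, so after suitable sign changes their convex hull contains $0$. Doing this in both classes shows that finitely many images of the null set cover $H|_I$. This is impossible, and the claim follows.

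Enumerate $X^k=\{\tau_1,\dots,\tau_n\}$ and put $A_j=\{\tau_1,\dots,\tau_j\}$. Let $j\in\{0,\dots,n-1\}$ be largest such that $A_j$ is cheap. Then $A_{j+1}^c$ is cheap too. In the direct sum of the two systems, $X^k$ is pinned by the union of the two pinning sets and $\{\tau_{j+1}\}$.
\end{proof}

For the rest of this subsection, fix this system and its pinning set $I$, and put $w=2d$. Let $T$ be the union of the upper components that miss $I$.

For $\tau\in T$, choose a nonzero $\phi_\tau\in H|_\tau$ orthogonal to $H_I|_\tau$. Then $\phi_\tau\not\perp H$, while $\phi_\tau\in H_I^\perp=H^\perp+V|_I$. So there is a cochain $\psi_\tau$ supported on $I$ with
\[
\theta_\tau:=\phi_\tau-\psi_\tau\in H^\perp .
\]
Put $g_\tau=P_Z\phi_\tau$. Note that $P_Z$ maps $H^\perp$ into $U$. Since $Z$ splits along upper components,
\begin{equation}\label{eq:g}
g_\tau=(P_Z\theta_\tau)|_T\in U|_T .
\end{equation}
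Fix an inclusion-maximal set $R\subset T$ such that the vectors $g_r$, $r\in R$, are pairwise orthogonal. Orthogonality will put $R$ on a trunk. Maximality will let fans reach the rest of $T$.

\begin{lemma}\label{lem:trunk}
There is a forest in $\Gamma$ that contains $I\cup R$, has exactly one cell of $I$ in each tree, and has degree at most $w+2$ at every $\sigma$.
\end{lemma}

\begin{proof}
Choose linear maps $u_\sigma:H^\perp\to U_\sigma$ with $\sum_\sigma u_\sigma(\eta)=P_Z\eta$. Start with the edgeless forest on $I$, and treat the cells $r_1,r_2,\dots$ of $R$ in order, skipping any that are already in the forest. At step $j$ we choose a vector
\[
\eta_j\in\theta_{r_j}+\spn\{\theta_{r_i}:i<j\}
\]
and add a path. Some steps will be \emph{charged} to a cell $\sigma_j$ with $u_{\sigma_j}(\eta_j)\ne0$. We require that
\begin{equation}\label{eq:orth}
\langle u_{\sigma_i}(\eta_j),u_{\sigma_i}(\eta_i)\rangle=0\qquad\text{for every charged step }i<j .
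\end{equation}
To arrange this, subtract from $\theta_{r_j}$ suitable multiples of the charged $\eta_i$, in increasing order of $i$. By~\eqref{eq:orth} for the earlier steps, no subtraction disturbs a condition already met.

Let $\Gamma_j$ be the subgraph of $\Gamma$ induced by $X^k$ and the cells $\sigma$ with $u_\sigma(\eta_j)\neq0$. Let $K$ be the set of $k$-cells in the component of $r=r_j$. We claim that $K$ meets $I\cup\{r_i:i<j\}$.

Suppose not, so that $\eta_j|_K=\phi_r$. Put $v=(P_Z\eta_j)|_K$. Each nonzero $u_\sigma(\eta_j)$ is supported in one component of $\Gamma_j$, so $v\in U\subset Z$. Hence
\[
\|v\|^2=\langle v,P_Z\eta_j\rangle=\langle v,\eta_j\rangle=\langle v,\phi_r\rangle=\langle v,g_r\rangle .
\]
The vector $g_r$ vanishes on $I$, and $\langle g_r,\phi_{r_i}\rangle=\langle g_r,g_{r_i}\rangle=0$ for $i<j$. Hence also
\[
\langle v,\phi_r\rangle=\langle P_Z\eta_j,\phi_r\rangle=\langle\eta_j,g_r\rangle=\|g_r\|^2 .
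\]
Together these give $\|v-g_r\|^2=0$. So $P_Z\phi_r\in U$, which contradicts $\phi_r\not\perp H$.

We can therefore follow a path in $\Gamma_j$ from $r_j$ until it first meets the forest, and add that path. If it ends at a $(k-1)$-cell, charge the step to that cell. Each $\sigma$ enters the forest with degree two and gains one edge per charge. By~\eqref{eq:orth}, its charges give nonzero, pairwise orthogonal vectors of $U_\sigma$. So there are at most $w$ of them.
\end{proof}

To select the fans, we need Rado's theorem~\cite{Rado} in its deficiency form, due to Perfect (see~\cite[Section 11.2]{Oxley}).

\begin{theorem}[Rado]\label{thm:rado}
Let $(\mathcal A_j)_{j\in J}$ be a finite family of subsets of a finite-dimensional vector space, and put $\rk J'=\dim\spn\bigcup_{j\in J'}\mathcal A_j$. The largest linearly independent family obtained by choosing at most one vector from each $\mathcal A_j$ has size
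\[
\min_{J'\subset J}\big(\rk J'+|J\setminus J'|\big).
\]
\end{theorem}

\begin{corollary}\label{cor:select}
Suppose that $J\ne\emptyset$ and $\rk J\le c|J|$ for a positive integer $c$. Then there is a nonempty $J_0\subset J$ such that $\spn\bigcup_{j\in J_0}\mathcal A_j$ is spanned by a choice of at most $c$ vectors from each $\mathcal A_j$, $j\in J_0$.
\end{corollary}

\begin{proof}
Take a minimal nonempty $J_0$ with $\rk J_0\le c|J_0|$. For $J'\subsetneq J_0$ we have $\rk J'+c|J_0\setminus J'|\ge c|J_0|\ge\rk J_0$. Apply Theorem~\ref{thm:rado} to $c$ copies of each $\mathcal A_j$, $j\in J_0$.
\end{proof}

\begin{lemma}\label{lem:fans}
There is a set of fans, with at most $2w$ at each $\sigma$, that joins every cell of $T$ to a cell of $R$.
\end{lemma}

\begin{proof}
All fans in this proof lie in $T$. For a set $\Pi$ of fans, a \emph{$\Pi$-cluster} is an equivalence class of $T$ under the relation of being joined by $\Pi$.

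The \emph{fan vectors} of a fan $p$ at $\sigma$ are the cochains $u|_p$ with $u\in U_\sigma$. They lie in $Z$. Indeed, a nonempty set $\st\sigma\cap\partial\rho$ lies in a single fan, so on $\partial\rho$ the cochain $u|_p$ agrees with either $u$ or $0$. Say that $\Pi$ \emph{detects} a subspace $D$ if no nonzero vector of $D$ is orthogonal to all fan vectors of $\Pi$.

For $S\subset X^{k-1}$, let $\Pi_S$ be the set of all fans at cells of $S$, and let $Y_S\subset Z$ be the span of their fan vectors. Put
\[
Q_S=1-P_{Y_S},\qquad D_S=Q_S(U|_T),\qquad S^c=X^{k-1}\setminus S .
\]
Since $U_\sigma|_T\subset Y_S$ for $\sigma\in S$, we have $\dim D_S\le w|S^c|$. We prove the following by induction on $|S^c|$. The lemma is the case $S=\emptyset$.

\begin{quote}
\emph{Claim.} There is a set $\Pi$ of fans at cells of $S^c$, at most $2w$ at each, such that (a) $\Pi$ detects $D_S$, and (b) every $(\Pi\cup\Pi_S)$-cluster meets $R$.
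\end{quote}

\emph{Step 1. (A vector for each cluster that misses $R$)} Let $K_1,\dots,K_n$ be the $\Pi_S$-clusters that miss $R$. Choose $\tau_i\in K_i$ and put $h_i=Q_Sg_{\tau_i}$. By~\eqref{eq:g}, $h_i\in D_S$.

The space $Y_S$ splits along $\Pi_S$-clusters, so $P_{Y_S}g_{\tau_i}=P_{Y_S}\phi_{\tau_i}$ is supported on $K_i$. For $z\in Z$ we have $\langle h_i,z\rangle=\langle\phi_{\tau_i}-P_{Y_S}\phi_{\tau_i},z\rangle$. Therefore
\begin{equation}\label{eq:local}
h_i\text{ is orthogonal to the fan vectors of every fan that misses }K_i .
\end{equation}
Moreover, $h_i\ne0$. Otherwise $g_{\tau_i}$ would be supported on $K_i$. Then $\langle g_{\tau_i},g_r\rangle=\langle g_{\tau_i},\phi_r\rangle=0$ for all $r\in R$, contrary to the maximality of $R$.

If $S^c=\emptyset$, then $D_S=0$, so $n=0$ and $\Pi=\emptyset$ proves the claim. Assume from now on that $S^c\neq\emptyset$.

\emph{Step 2. (Dependence forces connection)} Partition the $K_i$ into \emph{groups}, using the equivalence relation generated by occurring together in a minimal linear dependence among the $h_i$. Taking one $h_i$ from each group gives an independent family. So the set $\mathcal G$ of groups satisfies $|\mathcal G|\le\dim D_S$.

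We show that, for \emph{any} $\Pi$ detecting $D_S$, each group lies in one $(\Pi\cup\Pi_S)$-cluster. Let $\sum_{i\in C}\beta_ih_i=0$ be a minimal dependence, let $L$ be such a cluster, and put
\[
h=\sum_{i\in C,\ K_i\subset L}\beta_ih_i=-\sum_{i\in C,\ K_i\cap L=\emptyset}\beta_ih_i .
\]
Every fan of $\Pi$ either misses $L$ or lies in $L$. Apply~\eqref{eq:local} to the first sum in the former case and to the second sum in the latter. This shows that $h$ is orthogonal to all fan vectors of $\Pi$, so $h=0$. By minimality, $L$ contains all or none of the $K_i$ with $i\in C$.

\emph{Step 3. (Selection)} Let $\chi_\tau\in\R^{\mathcal G}$ be the basis vector of the group containing $\tau$, or $0$ if $\tau$ lies in no $K_i$. For $\sigma\in S^c$, let $\mathcal A_\sigma\subset D_S\oplus\R^{\mathcal G}$ consist of the vectors
\[
(P_{D_S}z,\,0)\qquad\text{and}\qquad(0,\,\chi_\tau-\chi_{\tau'}),
\]
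where $z$ is a fan vector at $\sigma$, and $\tau,\tau'$ lie in a common fan at $\sigma$. The ambient space has dimension at most $2w|S^c|$. Corollary~\ref{cor:select} gives a nonempty $S'\subset S^c$ and at most $2w$ vectors from each $\mathcal A_\sigma$, $\sigma\in S'$, whose span contains all these $\mathcal A_\sigma$.

For each selected vector, keep one fan that produces it. Let $\Pi$ consist of these fans together with the set $\Pi'$ given by the claim for $S\cup S'$. It has at most $2w$ fans at each cell of $S^c$.

\emph{Step 4. (Verification)} Let $h\in D_S$ be orthogonal to the fan vectors of $\Pi$. Then $(h,0)$ is orthogonal to the selected vectors, and hence to every $\mathcal A_\sigma$ with $\sigma\in S'$. So $h\perp Y_{S\cup S'}$, and
\[
h=Q_{S\cup S'}h\in Q_{S\cup S'}D_S=D_{S\cup S'} .
\]
As $\Pi'$ detects this space, $h=0$. This proves (a).

Suppose that a $(\Pi\cup\Pi_S)$-cluster $L$ misses $R$. By (a) and Step 2, it is a union of groups. Consider the functional on $D_S\oplus\R^{\mathcal G}$ that sums the coordinates of those groups. It sends $(0,\chi_\tau)$ to $1$ if $\tau\in L$ and to $0$ otherwise. It vanishes on the selected vectors, and hence on every $\mathcal A_\sigma$ with $\sigma\in S'$. So every fan at a cell of $S'$ lies in $L$ or misses $L$. Then $L$ is a union of $(\Pi'\cup\Pi_{S\cup S'})$-clusters, all of which meet $R$. This contradiction proves (b).
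\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
Since $H$ splits along lower components, the pinning set $I$ meets each of them. Thus $m\le|I|\le4d+3$.

Take the forest of Lemma~\ref{lem:trunk}. While two of its trees lie in one component of $\Gamma$, add a shortest path between distinct trees. This happens at most $|I|-1$ times. Each time, old degrees rise by at most one and new vertices have degree two. The result is a trunk containing $I\cup R$, with degree at most $w+1+|I|$ at every $\sigma$.

Use the fans of Lemma~\ref{lem:fans}. Detach every upper component that meets $I$, unless it is a single maximal cell, in which case it already lies on the trunk. This is a wiring, and its cost is at most $3w+1+|I|\le10d+4$.
\end{proof}

\subsection{Why Do Density and Disconnection Multiply?}\label{sec:alpha}

Our construction cleared $i-1$ coordinates on every maximal cell of $C_i$. The next result shows that a cost of this order cannot be avoided.

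\begin{theorem}\label{thm:alpha}
If $d=w_k^{(2)}(X)$, then $\alpha\le126d$.
\end{theorem}

The proof rests on a lemma of convex geometry. We call the component vectors of a tuple in $(\R^d)^n$ its \emph{entries}.

\begin{lemma}\label{lem:cone}
Let $t,b\ge1$ and $n_1,\dots,n_N\ge b$ be integers, and let $L_j\subset(\R^d)^{2n_j}$ be subspaces of codimension at most $tn_j$. Suppose that $N>5t+2d/b$. Then $\bigoplus_jL_j$ has a nonempty open subset at each point of which no linear functional is positive on all entries.
\end{lemma}

\begin{proof}
For $J\subset\{1,\dots,N\}$, let $E_J\subset\R^d$ be the span of all entries of members of $L_j$, $j\in J$. Since $L_j\subset E_{\{j\}}^{2n_j}$, we have $\dim E_J\ge d-t/2$ whenever $J\neq\emptyset$. The function $f(J)=|J|-2\dim E_J$ is supermodular. Call a nonempty $J$ \emph{robust} if $f(J')\le f(J)$ for all nonempty $J'\subset J$.

Fix a nonempty $J$ maximizing $f$ among nonempty sets. It is robust, and $|J|\ge N-t>4t+2d/b$. We will choose a member of each $L_j$, $j\in J$, so that every unit vector of $E_J$ has negative inner product with some chosen entry. By compactness of the unit sphere, this property survives small perturbations. The perturbed entries still lie in $E_J$, so the lemma follows.

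\emph{Step 1. (A reserve)} We find a robust $K\subset J$ with $|K|=4t$ and $E_K=E_J$, by a standard uncrossing argument. It suffices to delete one index from any robust $K$ with $|K|>2t$, keeping robustness and the span.

Call a nonempty $J'\subset K$ \emph{tight} if $f(J')=f(K)$. A tight set omits at most $t$ indices of $K$, so any two tight sets meet. By supermodularity their intersection is tight. Hence some index $j$ lies in all tight sets. Every nonempty $J'\subset K\setminus\{j\}$ then satisfies
\[
f(J')\le f(K)-1\le f(K\setminus\{j\}).
\]
So $K\setminus\{j\}$ is robust. Taking $J'=K\setminus\{j\}$ shows that its span is $E_K$.

\emph{Step 2. (Opposite pairs)} Start with $E=E_J$, and treat the indices $j\in J\setminus K$ in turn. View
\[
M=\{z\in E^{n_j}:(z,-z)\in L_j\}
\]
as a space of linear maps $\R^{n_j}\to E$. It has codimension at most $tn_j$. Let $z\in M$ have maximal rank $r$.

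We use the argument of Flanders~\cite{Flanders}. For $z'\in M$, all $(r+1)$-minors of $z+\varepsilon z'$ vanish. In bases where $z=\operatorname{diag}(I_r,0)$, their terms linear in $\varepsilon$ show that the lower right block of $z'$ is zero. Hence
\[
(\dim E-r)(n_j-r)\le tn_j ,
\]
so either $r\ge n_j/2\ge b/2$ or $\dim E-r\le2t$. Choose the member $(z,-z)$ of $L_j$, and replace $E$ by $E\cap(\im z)^\perp$.

There are more than $2d/b$ such steps, so the first alternative cannot hold at all of them. The final space $E$ therefore has dimension at most $2t$. It contains every vector of $E_J$ whose inner products with the entries chosen so far are all nonnegative.

\emph{Step 3. (Two bases)} For $j\in K$, let $\mathcal A_j$ be the set of projections onto $E$ of entries of members of $L_j$. For $J'\subset K$, the span of $\bigcup_{j\in J'}\mathcal A_j$ has codimension at most $|K\setminus J'|/2$ in $E$. For nonempty $J'$ this follows from robustness, since the codimension is at most $\dim E_K-\dim E_{J'}$. For $J'=\emptyset$ it follows from $\dim E\le2t$.

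Apply Theorem~\ref{thm:rado} to the sets $(\mathcal A_j\times0)\cup(0\times\mathcal A_j)\subset E\oplus E$. It gives two bases of $E$ whose vectors all come from different indices $j\in K$. Choose members of the $L_j$ that supply these vectors, and choose $0$ for unused indices.

Take $v\in E$ with no zero coordinate in either basis. By negating some chosen members, make the coordinates of $v$ positive in the first basis and negative in the second. Suppose that $\phi\in E$ has nonnegative inner product with every vector of both bases. Then $\langle\phi,v\rangle$ is both nonnegative and nonpositive. So $\phi$ is orthogonal to the first basis, and $\phi=0$. Together with Step 2, this gives the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
Fix $i\le m$ and put $a=a_i$. By Theorem~\ref{thm:kappa}, $i\le7d$. Every maximal $k$-cell lies on the trunk of any wiring, and it has a neighbor there unless its tree is a single point. Hence $a\le\max(1,\kappa)\le14d$.

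If $a\le4$, then $ia\le28d$. So assume $a\ge5$, and put $b=\lfloor(a-1)/4\rfloor\ge a/8$. For each $j\le i$ there is a nonempty set $A_j\subset C_j$ of maximal cells with $|A_j|>(a-1)|\partial A_j|$. Put $n_j=b|\partial A_j|$ and choose $2n_j$ disjoint ordered pairs $(\tau,\tau')$ in $A_j$. Take a two-class task with all the first cells in one class and all the second cells in the other. Let $H$ be the harmonic space of a width-$d$ sheaf that solves it.

Let $L_j\subset(\R^d)^{2n_j}$ be the image of $H$ under the map that lists the differences $x_\tau-x_{\tau'}$ over the pairs in $A_j$. A cochain supported on $A_j$ is orthogonal to every $W_\rho$, and to every $U_\sigma$ with $\sigma\notin\partial A_j$. It is therefore harmonic once it satisfies at most $d|\partial A_j|$ linear conditions. So $L_j$ has codimension at most $d|\partial A_j|\le tn_j$, where $t=\lceil d/b\rceil$.

Since $H$ splits along lower components, it maps onto $\bigoplus_{j\le i}L_j$. For almost every $x\in H$, the linear part of a separating affine function is positive on all the differences. Lemma~\ref{lem:cone} now gives
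\[
i\le5t+2d/b\le5+56d/a .
\]
Therefore $ia\le5a+56d\le126d$.
\end{proof}

Theorems~\ref{thm:kappa} and~\ref{thm:alpha} give $\kappa+\alpha\le140\,w_k^{(2)}(X)$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{One Sheaf Suffices for All Orders}

\begin{corollary}\label{cor:all}
Let $X$ be connected, and put $D=\max\{2,w_1(X),\dots,w_{\dim X}(X)\}$. Given one task in each rank $0,\dots,\dim X$, a single sheaf of width $3D$ solves all of them.
\end{corollary}

\begin{proof}
For $k\ge1$, padding and the proof of Lemma~\ref{lem:dict} give a width-$D$ solution whose maps between distinct cells vanish outside ranks $k-1,k,k+1$. For $k=0$, take the constant sheaf $\R^2$ on the $1$-skeleton, rotate the stalk at each vertex $v$ by $2\pi y(v)/\ell$, and pad with zero maps. The classes almost surely converge to distinct points of a circle.

Values of $k$ that are congruent modulo $3$ use disjoint sets of ranks. Their maps therefore combine into one sheaf of width $D$, with zero maps between those sets. The direct sum of the three resulting sheaves solves each task in one of its summands.
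\end{proof}

No width below $\max_{k\ge1}w_k(X)$ has this property, so the corollary is optimal up to an absolute constant.

\section{Conclusion}

We have determined the stalk width that higher-order sheaf diffusion needs, on every finite regular cell complex, up to a factor depending only on the number of facets per cell. Within that factor, tasks with many classes are no harder than tasks with two. A width depending only on the dimension suffices on connected triangulated manifolds, but no fixed width suffices even for the edges of all connected graphs.

Several questions remain open. We have not optimized the constants or the dependence on $q$, and we give no algorithm for computing $\kappa$. Our results concern the limit of linear, unnormalized diffusion with one channel. It would be interesting to know how width trades against the number of channels and the rate of convergence.

\end{document}
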